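# ON THE SIZE OF HYPERBOLIC PROGRAMS FOR EXTENDING PROBABILITY MEASURES OVER UNDIRECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consistency of a system of discrete probability measures over a graph, and the entropy of its maximum-entropy extension, can both be obtained from a convex program built on a triangularization of the graph. This construction is shown to be optimal up to a subpolynomial factor, for every fixed graph and growing state spaces. The competing programs may have any number of auxiliary variables, constraints given by hyperbolic polynomials (counted by degree), and arbitrary convex constraints of bounded arity. With $d$ states per vertex and treewidth $w$, the least size is $d^{\,w+1+o(1)}$. It follows that the correlation polytopes have no hyperbolic lifts of polynomial degree.

## 1. INTRODUCTION

Each element $i$ of an $n$-element set $N$ is given a finite nonempty state space $X_i$, and $X_I$ stands for the product of the spaces with $i\in I$. We write $W^I$ for the marginal on $X_I$ of a measure $W$ on $X_N$, possibly signed. Given a family $\mathcal A$ of sets with union $N$, put $W^{\mathcal A}=(W^I;\ I\in\mathcal A)$. The systems $P^{\mathcal A}$ that come from probability measures $P$ are called *consistent*, and they form a polytope $\mathcal M$. For $\mathbf Q\in\mathcal M$ let $H(\mathbf Q)$ be the largest Shannon entropy of a probability measure $P$ with $P^{\mathcal A}=\mathbf Q$. The *distance* of two systems is the largest $\ell^1$-distance of their corresponding components.

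The graph $G$ on $N$ joins two vertices when they lie in a common set of $\mathcal A$. A *triangularization* of $G$ is a triangulated (chordal) graph on $N$ that contains $G$. Put

$$\tau=\min_{G'}\ \max\{|X_B|;\ B\text{ a clique of }G'\},$$

where $G'$ runs over the triangularizations. If all $|X_i|=d$, then $\tau=d^{\,w+1}$, where $w$ is the treewidth of $G$.

Matúš (1994) treated consistency and maximum-entropy extensions by graph decompositions and raised the question of their optimality. We ask whether any convex program can do better than a triangularization, even a program that does not refer to subsets of $N$ at all. Some restriction is needed, since $\mathcal M$ itself is a single convex constraint.

**Definition 1.** *A real homogeneous polynomial $p$ of degree $r$ is hyperbolic in a direction $\mathbf e$ if $p(\mathbf e)\ne0$ and $t\mapsto p(t\mathbf e-v)$ has only real roots for every real vector $v$. The vectors $v$ for which all roots are nonnegative form a hyperbolicity cone of degree $r$.*

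**Definition 2.** *A program of size $r_0+r_1$ and arity $c$ consists of a set*

$$\mathcal F=\{v\in V;\ A_0(v)\in K,\ A_k(v)\in\Gamma_k\text{ for }1\le k\le r_1\}$$

*and an affine map $\pi$ from $V$ to systems of signed measures indexed by $\mathcal A$. Here $V$ is a finite-dimensional affine space, the maps $A_k$ are affine, $K$ is a hyperbolicity cone of degree $r_0$, and each $\Gamma_k$ is a closed convex set in a space of dimension at most $c$. The program describes the set $\pi(\mathcal F)$. It computes $H$ if there is an affine function $\theta$ on $V$ such that*

$$H(\mathbf Q)=\sup\{\theta(v);\ v\in\mathcal F,\ \pi(v)=\mathbf Q\}\qquad\text{for all }\mathbf Q\in\mathcal M .$$

Variables and linear equations are free, and the program may depend on the state spaces in any way. Several hyperbolic constraints merge into one by multiplying the polynomials. A linear inequality costs $1$, a semidefinite constraint of order $r$ costs $r$, and a second-order cone of any dimension costs $2$. The sets $\Gamma_k$ accommodate entropy terms, exponentials and powers. A program that computes $H$ may behave arbitrarily on inconsistent systems.

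We prove that for fixed $n$, $c\ge3$ and $\gamma\in(\frac12,1)$, and for all sufficiently large $\tau$, the least size of a program of arity $c$ for either task lies between

$$\tau\exp\big(-(\log\tau)^\gamma\big)\qquad\text{and}\qquad n\tau .$$

Section 2 lists the auxiliary facts. Sections 3 and 4 establish two probabilistic inequalities valid in every hyperbolicity cone. In Section 5 they are combined to construct an inconsistent system that a small program must accept. Earlier work is discussed in Section 6.

## 2. PRELIMINARIES ON GRAPHS AND CONES

The five facts of this section are proved in the Appendix.

**Fact A.** Some program of arity $3$ and size at most $n\tau$ describes $\mathcal M$ and computes $H$.

A *bramble* of $G$ is a family of nonempty connected vertex sets, any two of which intersect or are joined by an edge. A set $B\subset N$ is *covering* if it meets every member of the bramble.

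**Fact B.** The graph $G$ has a bramble for which every covering set $B$ satisfies $|X_B|\ge2^{-n}\tau$.

Let $K$ be the cone of a polynomial $p$ of degree $r\ge1$. By Gårding (1959), $K$ is closed and convex, and $p$ is hyperbolic, with the same cone, in the direction of every interior point $\mathbf e$ of $K$. We write $v\preceq w$ for $w-v\in K$.

Once $\mathbf e$ is chosen, the roots $\lambda_1(v),\dots,\lambda_r(v)$ of $p(t\mathbf e-v)$ are the *eigenvalues* of a real or complex vector $v$. Their sum $\operatorname{tr}v$ is linear in $v$, with $\operatorname{tr}\mathbf e=r$, and $v\preceq(\operatorname{tr}v)\mathbf e$ for $v\in K$. For real $v$, the seminorm $\|v\|$ is the least $t\geq0$ with $-t\mathbf e\preceq v\preceq t\mathbf e$. Put

$$\Phi(v)=\sum_{i=1}^r\exp(-\lambda_i(v)),\qquad\beta(v)=-\nabla\Phi(v).$$

Since $\Phi(v+t\mathbf e)=\exp(-t)\Phi(v)$, we have $\langle\beta(v),\mathbf e\rangle=\Phi(v)$.

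**Fact C.** The function $\Phi$ is entire. On real vectors it is convex and nonincreasing with respect to $\preceq$. For real $v,v',w$,

$$\Phi(v+w)\le\exp(\|w\|)\Phi(v),\qquad|\Phi(v+\mathrm iv')|\le\Phi(v),\qquad|\langle\beta(v+\mathrm iv'),w\rangle|\le3\|w\|\Phi(v).$$

In particular, for real $v$ the functional $\beta(v)$ is nonnegative on $K$.

**Fact D.** Let an entire function $\varphi$ satisfy $|\varphi|\le M$ on the unit disc and $|\varphi|\le\delta$ on $[0,\frac12]$. Then $|\varphi(-1/(8j^2))|\le2\delta+3M2^{-j}$ for every integer $j\ge1$.

For a large integer $m$ and $u\in\mathbb Z^m$ define

$$a_u=\binom m2^{-1/2}\big((1-2u_i)(1-2u_j)\big)_{i<j}\in\mathbb R^{\binom m2}.$$

If $u\in\{0,1\}^m$, the Euclidean length $|a_u|$ is one. Put $\rho=2\lceil\log^2m\rceil$.

**Fact E.** There is a set $\Omega\subset\{0,1\}^m$, a group under addition modulo $2$, such that $|\Omega|\le m^{2\rho}$ and, for every vector $a$,

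$$\big(\operatorname{av}_u|\langle a,a_u\rangle|^\rho\big)^{1/\rho}\le2\rho|a|/m .$$

Here and below $\operatorname{av}_u$ is the average over $u\in\Omega$. We write $\|\cdot\|_s$ for the corresponding $L^s$-norm.

## 3. DOMINATION OF RANDOM BOXES

Consider small elements of $K$ indexed by a product set. We show that their normalized sum over a random box is dominated by the sums over the boxes in which at least one coordinate is left free. The factor in this domination does not depend on how thin the box is.

**Lemma 1.** *Let $X$ be a finite nonempty set, $j$ an integer with $2^j\ge12|X|$, and $\eta>0$. For $x\in X$ let $v_x,w_x\in K$ satisfy $v_x\preceq w_x+\eta\mathbf e$, and let $\xi_x$ be independent random variables in $[0,L]$ with mean one. Then, with probability at least $1-3r2^{-j}$,*

$$\sum\xi_xv_x\preceq16j^3\Big[\sum\xi_xw_x+\sum(v_x+w_x)+L\eta\,\mathbf e\Big].$$

**Proof.** Rescale $\mathbf e$ so that $L\eta=1$, and put

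$$\Delta_x=2(v_x+w_x)+\xi_xw_x-\xi_xv_x/(8j^2).$$

We claim that for every fixed real vector $z$,

$$\mathsf E\,\Phi(z+\Delta_x)\le(1+1/|X|)\,\Phi(z).\tag{1}$$

Omit the index $x$. Let $z'=z+2(v+w)$, let $\delta=\langle\beta(z'),v+w\rangle\ge0$, and consider

$$\varphi(\zeta)=\Phi(z'+\xi w+\zeta\xi v)-\Phi(z').$$

For $\zeta\in[0,1]$, monotonicity and convexity give $-\xi\delta\le\varphi(\zeta)\le0$. For $|\zeta|\le1$ we have $\xi w+(\operatorname{Re}\zeta)\xi v\succeq\xi(w-v)\succeq-\mathbf e$, so $|\varphi(\zeta)|\le4\Phi(z')$ by Fact C. Hence Fact D yields

$$\Phi(z+\Delta)\le(1+12\cdot2^{-j})\Phi(z')+2\xi\delta .$$

Convexity also gives $\Phi(z')+2\delta\le\Phi(z)$, and (1) follows from $\mathsf E\xi=1$.

By independence and (1), $\mathsf E\,\Phi(\sum\Delta_x)\le3\Phi(0)=3r$. If $\sum\Delta_x\succeq-j\mathbf e$ fails, then $\Phi(\sum\Delta_x)>2^j$, which has probability at most $3r2^{-j}$. If it holds, it implies the assertion. ∎

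**Lemma 2.** *Let $B\subset N$, $\eta>0$, and let $j$ be a positive integer with $2^j\ge12|X_i|$ for $i\in B$. For $x\in X_B$ let $z_x\in K$ satisfy $z_x\preceq\eta\mathbf e$. Let $\xi_i(x_i)$, for $i\in B$ and $x_i\in X_i$, be independent random variables in $[0,L]$ with mean one. Put*

$$Z_J=\sum_{x\in X_B}z_x\prod_{i\in J}\xi_i(x_i),\qquad J\subset B .$$

*Then, with probability at least $1-3|B||X_B|r2^{-j}$,*

$$Z_B\preceq(16j^3)^{|B|}\Big[\sum_{J\subsetneq B}Z_J+L^{|B|}\eta\,\mathbf e\Big].$$

**Proof.** For $B=\emptyset$ this is the hypothesis. Otherwise choose $i\in B$ and put $I=B-\{i\}$ and $C=(16j^3)^{|I|}$. For $J\subset I$ and $y\in X_i$, let $Z_J(y)$ be the part of the sum $Z_J$ with $x_i=y$. Put

$$v_y=Z_I(y),\qquad w_y=C\sum_{J\subsetneq I}Z_J(y).$$

By induction, $v_y\preceq w_y+CL^{|I|}\eta\mathbf e$ holds for all $y$ outside an event of probability at most $3|I||X_B|r2^{-j}$. The vectors $v_y,w_y$ are independent of the variables $\xi_i(y)$, so Lemma 1 applies conditionally. Its left side is $Z_B$. The bracket on its right side is

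$$C\sum_{J\subsetneq I}Z_{J\cup\{i\}}+Z_I+C\sum_{J\subsetneq I}Z_J+CL^{|B|}\eta\,\mathbf e ,$$

in which every proper subset of $B$ occurs once. ∎

## 4. SIGNED AVERAGES IN A CONE

Let $g$ be a standard Gaussian vector in $\mathbb R^{\binom m2}$. Put $t_u=\langle g,a_u\rangle$ for $u\in\Omega$, and $b=\log^2m$. Each $t_u$ is standard Gaussian and $\log|\Omega|=O(\log^3m)$. The Gaussian tail bound and Chebyshev's inequality give, for large $m$,

$$\Pr\{\max_ut_u\le b\ \text{ and }\ |g|\le m\}\ge1-2/m .\tag{2}$$

We construct signed weights under which $t_u$ appears to have mean $5b$. For an integer $k\ge1$, let $c_{-k},\dots,c_k$ be the Lagrange coefficients for which $\sum c_s\varphi(\mathrm is)=\varphi(5b)$ holds for all polynomials $\varphi$ of degree at most $2k$. Define

$$D(t)=\sum_{s=-k}^kc_s\exp(\mathrm ist+s^2/2).$$

This function is real, since $c_{-s}=\overline{c_s}$. The choices $\varphi(\zeta)=1$ and $\varphi(\zeta)=\zeta$ give

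$$\mathsf E\,D(t_u)=1,\qquad\mathsf E\,t_uD(t_u)=5b .\tag{3}$$

The symbol $\tilde O$ hides a fixed power of $\log m$. For fixed $k$, the function $D$ and each of its derivatives of fixed order are $\tilde O(1)$ uniformly on $\mathbb R$.

**Lemma 3.** *Fix $\alpha>0$ and $\kappa\in(0,1)$, take $k=\lceil4(\alpha+1)/\kappa\rceil$, and let $m$ be large in terms of $\alpha$ and $\kappa$. Let $K$ have degree $r\le\exp(m^{2-\kappa})$. Suppose that $v_u\in K$, $u\in\Omega$, satisfy $v_u\preceq m^\alpha\mathbf e$ and $\operatorname{av}_uv_u\preceq\mathbf e$. Then, with probability at least $1-1/m$,*

$$F(g):=\operatorname{av}_uD(\langle g,a_u\rangle)\,v_u\succeq-\mathbf e .$$

**Proof.** Put $q=2k+1$, $\ell=m^{2-\kappa/2}$ and $R=m^{\kappa/8}$, so that $m^\alpha R^{-q}\le1/m$. Our aim is to bound the expectation of $\Psi(g)=\Phi(\ell F(g))$.

*1. Derivatives of $F$.* Let $\chi$ be a linear functional that is nonnegative on $K$, let $f$ be a real function on $\Omega$, and let $s=\log m$. By Hölder's inequality,

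$$\operatorname{av}_u|f(u)|\chi(v_u)\le\big(\operatorname{av}_u|f(u)|^s\chi(v_u)\big)^{1/s}\big(\operatorname{av}_u\chi(v_u)\big)^{1-1/s}\le\exp(\alpha)\|f\|_s\,\chi(\mathbf e).$$

These functionals determine $K$, so

$$\|\operatorname{av}_uf(u)v_u\|\le\exp(\alpha)\|f\|_{\log m}.\tag{4}$$

For large $m$ we have $q\log m\le\rho$. Thus (4) and Fact E provide a number $\varepsilon=\tilde O(1/m)$, $\varepsilon\ge2\rho/m$, such that the derivatives of $F$ in any unit direction $a$ satisfy

$$\|\partial_a^jF\|\le\varepsilon^j\quad\text{everywhere, for }1\le j\le q.\tag{5}$$

Put $\delta=\ell\varepsilon^2R^2=\tilde O(m^{-\kappa/4})$.

*2. A shift of the Gaussian.* The function $\Psi$ is continuous, positive and bounded. Choose a nonrandom vector $g_0$ that maximizes

$$\log\mathsf E\,\Psi(g+g_0)-|g_0|^2/R^2,$$

and put $\omega=\mathsf E\,\Psi(g+g_0)$. By (5) and Fact C, $\log\Psi$ is Lipschitz with constant $\ell\varepsilon$. Comparison of $g_0$ with $0$ therefore gives $|g_0|^2/R^2\le\ell\varepsilon|g_0|$, and

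$$\mathsf E\,\Psi(g)\le\omega,\qquad\varepsilon|g_0|\le\delta .\tag{6}$$

Call $u$ *regular* if $|\langle g_0,a_u\rangle|\le1$. For regular $u$, comparison of $g_0$ with $g_0+\sigma a_u$ gives

$$\mathsf E\,\Psi(g+g_0+\sigma a_u)\le\exp(8)\,\omega\qquad\text{for real }|\sigma|\le2R .\tag{7}$$

By Fact E and (6), the indicator of the irregular points has $L^{\log m}$-norm at most $\delta$.

*3. Regular points.* Write $\beta_g=\beta(\ell F(g+g_0))$. Fix a regular $u$ and put $\psi(g)=\langle\beta_g,v_u\rangle\ge0$. We show that

$$\mathsf E\,D(t_u)\psi(g)\ge-\tilde O(1/m)\,\omega .\tag{8}$$

For fixed $g$, let $T(\zeta)$ be the Taylor polynomial of degree $q$ at zero of $\zeta\mapsto\ell F(g+g_0+\zeta a_u)$. Let $|\zeta|=R$ and $\sigma=\operatorname{Re}\zeta$. The vectors $\operatorname{Re}T(\zeta)$ and $\ell F(g+g_0+\sigma a_u)$ have the same constant and linear terms. By (5), their difference has norm at most $2\delta\le1$. Fact C then gives

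$$|\langle\beta(T(\zeta)),v_u\rangle|\le9m^\alpha\,\Psi(g+g_0+\sigma a_u).$$

The $q$-th derivative at zero of the entire function $\langle\beta(T(\zeta)),v_u\rangle$ equals $\partial_{a_u}^q\psi(g)$. By Cauchy's formula,

$$|\partial_{a_u}^q\psi(g)|\le\frac{9\,q!\,m^\alpha}{R^q}\cdot\frac1{2\pi}\int_0^{2\pi}\Psi\big(g+g_0+R\cos\vartheta\;a_u\big)\,d\vartheta .$$

Since $5b\le R$, it follows from (7) that

$$\mathsf E\,|\partial_{a_u}^q\psi(g+\sigma a_u)|=O(\omega/m)\qquad\text{for }0\le\sigma\le5b .\tag{9}$$

Now consider the entire function $\varphi(\zeta)=\mathsf E\,\psi(g)\exp(\zeta t_u-\zeta^2/2)$. For real $\zeta$ it equals $\mathsf E\,\psi(g+\zeta a_u)\ge0$. The derivatives of $\psi$ are bounded, so

$$\varphi^{(q)}(\zeta)=\mathsf E\,\partial_{a_u}^q\psi(g)\exp(\zeta t_u-\zeta^2/2)$$

for real $\zeta$, and hence for complex $\zeta$. At $\zeta=\sigma+\mathrm iy$ the exponential has modulus $\exp(y^2/2)\exp(\sigma t_u-\sigma^2/2)$. So (9) shows that $\varphi^{(q)}=O(\omega/m)$ on the triangle with vertices $\mathrm ik$, $-\mathrm ik$, $5b$. By the Hermite–Genocchi formula for the error of interpolation,

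$$\Big|\varphi(5b)-\sum_sc_s\varphi(\mathrm is)\Big|\le(5b+k)^q\,O(\omega/m).$$

The sum equals $\mathsf E\,D(t_u)\psi(g)$, and $\varphi(5b)\ge0$. This proves (8).

*4. Conclusion.* Note that $\mathsf E\langle\beta_g,\mathbf e\rangle=\omega$. By (4), the irregular points contribute to $F(g)$ a vector of norm $\tilde O(\delta)$. By (5) and (6), $\|F(g+g_0)-F(g)\|\le\delta$. Together with (8), this gives

$$\mathsf E\langle\beta_g,F(g+g_0)\rangle\ge-\tilde O(1/m+\delta)\,\omega\ge-\omega/2 .$$

Put $y_i=\exp(-\lambda_i(\ell F(g+g_0)))$, so that $\mathsf E\sum y_i=\omega$. Differentiation of $\Phi(tv)$ at $t=1$ shows that $\ell\langle\beta_g,F(g+g_0)\rangle=-\sum y_i\log y_i$. By Jensen's inequality,

$$\omega\log(\omega/r)\le\mathsf E\sum y_i\log y_i\le\ell\omega/2 .$$

Hence $\mathsf E\,\Psi(g)\le\omega\le r\exp(\ell/2)$. If $F(g)\succeq-\mathbf e$ fails, then $\Psi(g)>\exp(\ell)$. This has probability at most $r\exp(-\ell/2)\le1/m$. ∎

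## 5. THE SIZE OF PROGRAMS

Fix a bramble $C_1,\dots,C_s$ as in Fact B, with $s\le2^n$. From now on, implied constants may depend on $n$ and $\gamma$. The next lemma distributes a point $u\in\Omega$ over the graph. Quadratic functions of $u$ can then be evaluated along edges, while the marginals on noncovering sets have a bound independent of $u$.

**Lemma 4.** *There are finite sets $Y_i$, $i\in N$, with $\log|Y_i|=O(m\log m)$, and probability measures $\mu$ and $\mu_u$, $u\in\Omega$, on $Y_N$ with the following properties.*

*(a) If $B$ is not covering, then $\mu_u^B\le\exp(s)\,\mu^B$ for all $u$.*

*(b) If $|g|\le m$ and $\max_ut_u\le b$, then some function $f\ge0$ on $Y_N$ equals $b-t_u$ on the support of $\mu_u$, for every $u$. This function is a sum of $O(1)$ terms of absolute value $O(m^6)$, each depending only on one vertex or on the two ends of an edge of $G$.*

**Proof.** Let $\Lambda$ be the lattice of those vectors of $\mathbb Z^m$ whose reduction modulo $2$ lies in $\Omega$. Put $Z=\Lambda\cap[-2sm,2sm]^m$. An element of $Y_i$ will consist of one *share* from $Z$ for each $k$ with $i\in C_k$. A tuple $w=(w_1,\dots,w_s)\in Z^s$ defines a point of $Y_N$ in which every vertex of $C_k$ holds $w_k$.

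Let $\mu_u$ and $\mu$ be the images of the uniform measures on

$$T_u=\Big\{w\in\Lambda^s;\ \sum w_k=u,\ \ w_k\in[0,2m)^m\text{ for }k<s\Big\},$$

$$T=\Big\{w\in\Lambda^s;\ \sum w_k=0,\ \ w_k\in[-2,2m)^m\text{ for }k<s\Big\},$$

respectively. These sets lie in $Z^s$, and $|T|/|T_u|=(1+1/m)^{m(s-1)}\le\exp(s)$. A noncovering set misses some $C_k$. Subtraction of $u$ from $w_k$ maps $T_u$ injectively into $T$ and changes no other share. This proves (a).

For (b), consider the quadratic polynomial

$$f_0(v)=b-\langle g,a_v\rangle+M\sum_{j=1}^mv_j(v_j-1)$$

on $\Lambda\cap[-2s^2m,2s^2m]^m$. On this set $|a_v|=O(m^2)$. A point of $\Lambda$ outside $\Omega$ has a coordinate outside $\{0,1\}$. Hence a suitable $M=O(m^3)$ makes $f_0$ nonnegative on the set, and then $f_0=O(m^6)$ there. Also $f_0(u)=b-t_u$ for $u\in\Omega$.

Since $f_0$ is quadratic, $f_0(w_1+\dots+w_s)$ is a fixed linear combination of $f_0(0)$, the values $f_0(w_k)$, and the values $f_0(w_k+w_l)$ with $k<l$. Evaluate $f_0(w_k)$ at a vertex of $C_k$. Evaluate $f_0(w_k+w_l)$ at a common vertex of $C_k$ and $C_l$, or on an edge that joins them. This defines a function on all of $Y_N$, of absolute value $O(m^6)$.

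Finally, for each $k$ and each edge inside $C_k$, add a penalty when the two ends hold different $k$-th shares. The sets $C_k$ are connected, so a point without penalties comes from a tuple in $Z^s$, and there the function is nonnegative. Penalties of size $O(m^6)$ make it nonnegative everywhere. ∎

For a map $z$ from $X_N$ to a vector space and a signed measure $W$ on $X_N$, write $z(W)=\sum_xW(x)z(x)$. Let $U$ be the uniform probability measure on $X_N$.

**Lemma 5.** *Let $\gamma\in(\frac12,1)$, let $\tau$ be large in terms of $n$ and $\gamma$, and put $\Theta=\exp((\log\tau)^\gamma)$. Let $z$ map $X_N$ into a hyperbolicity cone $K$ of degree at most $\tau/\Theta$. Then there is a signed measure $W$ on $X_N$ of total mass one such that $|W|\le\Theta U$, $z(W)\in K$, and $W^{\mathcal A}$ has distance at least $2(\log\tau)^{-7}$ from $\mathcal M$.*

**Proof.** The conditions on $W$ other than $z(W)\in K$ define a compact set. By a limit argument we may therefore assume that all $z(x)$ are interior points. Replace $K$ by $K\times[0,\infty)$ and $z(x)$ by $(z(x),1)$, so that the last coordinate of $z(W)$ is the mass of $W$. The degree is now $r\le2\tau/\Theta$.

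Choose $\gamma_0\in(\frac12,\gamma)$ and put $m=\lceil(\log\tau)^{\gamma_0}\rceil$ and $\kappa=2-1/\gamma_0$. Then $r\le\tau\le\exp(m^{2-\kappa})$. Take the sets of Lemma 4 and put $L=\max|Y_i|$. We have $\log L=o(\log\Theta)$.

*1. Removal of heavy fibres.* Take traces with respect to the interior point $\mathbf e_0=z(U)$. For a covering set $B$, split $U$ into its restrictions to the fibres of the projection $X_N\to X_B$. The images of these restrictions under $z$ have traces with sum $r$. Their average trace is thus at most $2^nr/\tau$, by Fact B.

Put $\eta=2^{2n+1}r/\tau$. For every covering $B$, remove the fibres whose trace exceeds $\eta$. Let $U'$ be the restriction of $U$ to the remaining points. By Markov's inequality, $U'$ has mass at least $\frac12$. For each covering $B$, the restriction of $U'$ to any fibre has image $\preceq\eta\mathbf e_0$. Note that $L^n\eta\le1$.

*2. Random labels.* Give each state $x_i\in X_i$ a uniformly random label $\phi_i(x_i)\in Y_i$, all labels being independent. They define a map $\phi:X_N\to Y_N$. For $B\subset N$ and $y\in Y_N$ put

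$$U_{B,y}(x)=U'(x)\prod_{i\in B}|Y_i|\,\mathbf 1[\phi_i(x_i)=y_i].$$

Apply Lemma 2 to every covering $B$ and every $y$, with $j=\lceil(n+3)\log_2\tau\rceil$. This is allowed because $|X_i|\le\tau$. The total probability of failure is at most $2^nL^n\cdot3n\tau^{n+1}2^{-j}\le1/\tau$. Outside this event,

$$z(U_{B,y})\preceq(16j^3)^n\Big[\mathbf e_0+\sum_{J\subsetneq B}z(U_{J,y})\Big]\quad\text{for all covering }B\text{ and all }y.\tag{10}$$

Define the nonnegative measures

$$V_u=\sum_y\mu_u(y)U_{N,y},\qquad\bar V=\operatorname{av}_uV_u,\qquad V_*=U+\sum_{B\text{ not covering}}\ \sum_y\mu(y)U_{B,y}.$$

Starting from $B=N$, use (10) repeatedly until only noncovering sets remain. At most $n$ rounds are needed, and $j=O(m^2)$. Then average over $\mu_u$. Since $U_{B,y}$ depends on $y$ only through $y_B$, Lemma 4(a) gives

$$z(V_u)\preceq m^{O(1)}z(V_*)\qquad\text{for all }u\in\Omega.\tag{11}$$

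Let $\nu$ and $\nu_*$ be the masses of $\bar V$ and $V_*$. Over the random labels, $\mathsf E\nu\ge\frac12$ and $\mathsf E\nu_*\le2^n$. So $\nu-2^{-n-2}\nu_*$ has expectation at least $\frac14$. It never exceeds $L^n$, and hence is positive with probability at least $1/(4L^n)>1/\tau$. We can therefore fix labels for which (11) holds and

$$1\le\nu_*\le2^{n+2}\nu .\tag{12}$$

*3. The signed measure.* Apply Lemma 3 to $v_u=z(V_u)$ and the interior point $\mathbf e=z(\bar V+m^{-7}V_*)$. By (11), its hypotheses hold with $\alpha=O(1)$. Put

$$W_g=\operatorname{av}_u\big(D(t_u)+2\big)V_u+2m^{-7}V_*,$$

so that $z(W_g)=F(g)+2\mathbf e$. By (2) and Lemma 3, there is an event $\mathcal E$ of probability at least $1-3/m$ on which

$$z(W_g)\succeq\mathbf e,\qquad|g|\le m,\qquad\max_ut_u\le b .$$

Consider the random variable

$$S=\nu^{-1}\operatorname{av}_uV_u(X_N)\big(D(t_u)+2\big)(b-t_u).$$

It is a convex combination of the variables $(D(t_u)+2)(b-t_u)$. Thus $\mathsf ES^2=\tilde O(1)$, and $\mathsf ES=3b-5b=-2b$ by (3). By the Cauchy–Schwarz inequality, $\mathsf E\,S\mathbf 1_{\mathcal E}\le-2b+\tilde O(m^{-1/2})$. Hence we can fix $g\in\mathcal E$ with $S\le-b$.

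Take $f$ from Lemma 4(b). The function $f\circ\phi$ equals $b-t_u$ on the support of $V_u$. Using (12),

$$\sum_xW_g(x)f(\phi(x))\le\nu S+O(\nu_*/m)\le-\nu .$$

The last coordinate of $z(W_g)\succeq\mathbf e$ shows that the mass of $W_g$ is at least $\nu$. By (12), this mass is at most $\tilde O(1)\nu$. Let $W$ be $W_g$ divided by its mass. Then $z(W)\in K$ and $|W|\le\tilde O(L^n)U\le\Theta U$. Moreover, the integral of $f\circ\phi$ against $W$ is at most $-(\log m)^{-O(1)}$.

The integral of $f\circ\phi$ against any probability measure is nonnegative. Each of its $O(1)$ terms is $O(m^6)$ and depends only on the coordinates in one set of $\mathcal A$. So the distance of $W^{\mathcal A}$ from $\mathcal M$ is at least $m^{-6}(\log m)^{-O(1)}\ge2(\log\tau)^{-7}$. ∎

**Theorem.** *For all $n$, $c$ and $\gamma\in(\frac12,1)$ there is $\tau_0$ such that the following holds for every family $\mathcal A$ on $n$ vertices and all state spaces with $\tau\ge\tau_0$. A program of arity $c$ has size at least*

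$$\tau\exp\big(-(\log\tau)^\gamma\big)$$

*in each of these two cases:*

1. *it describes a set that contains $\mathcal M$ and lies within distance $(\log\tau)^{-7}$ of $\mathcal M$;*
2. *it computes $H$.*

*On the other hand, some program of arity $3$ and size at most $n\tau$ describes $\mathcal M$ exactly and computes $H$.*

**Proof.** The last assertion is Fact A.

Suppose that in case 1 the size $r$ is smaller than claimed. For each $x\in X_N$ choose $v(x)\in\mathcal F$ such that $\pi(v(x))$ is the system of marginals of the point mass at $x$. Choose $\gamma'\in(\frac12,\gamma)$ and put $\Theta=\exp((\log\tau)^{\gamma'})$.

For each constraint $\Gamma_k$, consider the functions $x\mapsto\chi(A_k(v(x)))$, where $\chi$ is affine and nonnegative on $\Gamma_k$. They are nonnegative. Let $\mathcal H_k$ be the set of those with $U$-mean one. It lies on the unit sphere of a subspace of $L^1(U)$ of dimension at most $c+1$. Hence it contains a $\Theta^{-3}$-net with at most $(3\Theta^3)^{c+1}$ elements.

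Let $z(x)$ consist of $A_0(v(x))$ and the values at $x$ of all functions in these nets. It lies in the product of $K$ and an orthant. This is a hyperbolicity cone of degree at most $r(3\Theta^3)^{c+1}\le\tau/\Theta$. Take $W$ from Lemma 5, applied with $\gamma'$, and put

$$W'=(W+\Theta^{-2}U)/(1+\Theta^{-2}).$$

The measure $W'$ has mass one, so $v(W')$ is a point of $V$, and $A_0(v(W'))\in K$. The functions in the nets have nonnegative $W$-integrals, and $|W|\le\Theta U$. Thus every function in $\mathcal H_k$ has $W$-integral at least $-\Theta^{-2}$, and so has nonnegative $W'$-integral. Since $\Gamma_k$ is an intersection of closed half-spaces, $A_k(v(W'))\in\Gamma_k$.

We conclude that $v(W')\in\mathcal F$, so the described set contains $(W')^{\mathcal A}$. But the $\ell^1$-distance of $W'$ from $W$ is at most $2/\Theta<(\log\tau)^{-7}$. Hence $(W')^{\mathcal A}$ is farther than $(\log\tau)^{-7}$ from $\mathcal M$, a contradiction.

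In case 2, add the linear equations stating that $\pi(v)$ lies in the affine hull of $\mathcal M$. The size does not change, and the described set contains $\mathcal M$. We show that it equals $\mathcal M$, so that case 1 applies.

Suppose that it contains some $\mathbf Q'\notin\mathcal M$. Let $\mathbf Q$ be the last point of $\mathcal M$ on the segment from $U^{\mathcal A}$ to $\mathbf Q'$, and put $\mathbf Q_t=(1-t)\mathbf Q+tU^{\mathcal A}$. Then $\mathbf Q$ is a convex combination of $\mathbf Q_t$ and $\mathbf Q'$, with weight $O(t)$ on $\mathbf Q'$. Convexity of $\mathcal F$ gives $H(\mathbf Q_t)\le H(\mathbf Q)+O(t)$ as $t\downarrow0$.

On the other hand, $\mathbf Q$ lies on the relative boundary of $\mathcal M$, so its maximum-entropy extension $P$ vanishes somewhere. The entropy of $(1-t)P+tU$ therefore has right derivative $+\infty$ at $t=0$. This measure extends $\mathbf Q_t$, which is a contradiction. ∎

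## 6. COMMENTS

**6.1. Discussion of references.** The extension of projective systems over triangulated graphs goes back to Vorob'ev (1962) and Kellerer (1964). Triangularizations were used for computing extensions by Jiroušek (1991), and for linear descriptions of $\mathcal M$ by Wainwright et al. (2004) and Kolman et al. (2015).

Lower bounds for linear and semidefinite descriptions of correlation polytopes are due to Fiorini et al. (2015) and Lee et al. (2015); see Pelleriti et al. (2026) for recent exponential bounds in these two models. The bound for pattern matrices in Lee et al. (2015), Theorem 1.8, loses about a factor of two in the exponent. In terms of treewidth, Aboulker et al. (2019) treated linear descriptions for binary variables in proper minor-closed classes. Faenza et al. (2022) showed that some sets of given treewidth need large semidefinite descriptions. Marx (2010) gave conditional bounds on running time, with a logarithmic loss in the exponent.

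The degree is the usual measure of a hyperbolic constraint, because it is the parameter of the barrier $-\log p$ in interior-point methods (Güler (1997)). Semidefinite bounds do not transfer directly to this measure. There are hyperbolic polynomials no power of which has a definite determinantal representation (Brändén (2011)), and hyperbolicity cones that are sections of no small semidefinite cone (Raghavendra et al. (2019)). The earlier obstructions known to us for general hyperbolicity cones rest on lengths of chains of faces (Saunderson (2020)).

Several ideas of the proof are borrowed. Random labelling of states is a form of the random restrictions of Chan et al. (2016) and Lee et al. (2015). The trace of the exponential was used for concentration by Ahlswede et al. (2002), and concentration in hyperbolicity cones was studied by Song et al. (2022). The weight $D$ is a variant of the pseudo-calibration of Barak et al. (2019). Lemma 4 combines replicated additive secret sharing, as in Maurer (2006), with the embedding of a clique by touching connected sets, as in Marx (2010). The new steps are Lemmas 1 and 3 and their combination. They use analytic estimates of $\Phi$ where a semidefinite proof would multiply matrices.

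**6.2. Examples.** Let all $|X_i|=d$, with $d\to\infty$. For a cycle with pairwise marginals the data consist of $nd^2$ numbers, but either task needs size $d^{3-o(1)}$. For a fixed $k\times k$ grid, $k\ge2$, the size is $d^{\,k+1+o(1)}$. If $\mathcal A$ consists of all pairs, it is $d^{\,n+o(1)}$, essentially the size of the whole joint table.

The correlation polytope of order $l$ is the convex hull of the matrices $\xi\xi^{\mathsf T}$, $\xi\in\{0,1\}^l$. Choose $n$ disjoint groups of $d=\lfloor l/n\rfloor$ coordinates. For each group, the inequality $(\sum\xi_j-1)^2\ge0$ is linear in the entries of $\xi\xi^{\mathsf T}$. The face on which these $n$ inequalities are tight projects onto the polytope $\mathcal M$ for all pairs. Hence a hyperbolic lift of the correlation polytope, that is, a program with $r_1=0$, has degree at least $l^{\,n-o(1)}$ for every fixed $n$. The degree is thus superpolynomial in $l$, however many variables are used. We know of no earlier superpolynomial bound on this degree.

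**6.3. Comparison with the decomposition into primes.** The number $\tau$ of a graph is the maximum of the corresponding numbers of its maximal prime subgraphs. Indeed, triangularizations restrict to induced subgraphs and can be glued along separating cliques. The Theorem therefore says that one loses only a subpolynomial factor by decomposing into primes, as in Matúš (1994), and then triangularizing each prime optimally. The two conjectures of that paper concern procedures built from vertex-induced subsystems. They are different statements and are not addressed here.

**6.4. Limits of the result.** The threshold $\tau_0$ depends on $n$, so the Theorem does not determine the size for binary variables on growing graphs. It bounds the size of programs and not the running time of arbitrary algorithms. We do not know whether the factor $\exp(-(\log\tau)^\gamma)$ can be replaced by a constant for hyperbolic programs.

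## 7. APPENDIX

**Proof of Fact A.** An optimal triangularization has at most $n$ maximal cliques $B_1,B_2,\dots$. Order them with the running intersection property and put $S_j=B_j\cap(B_1\cup\dots\cup B_{j-1})$. Let probability measures $R_j$ on $X_{B_j}$ have equal marginals on intersections. Then they have the maximum-entropy extension $\prod R_j/R_j^{S_j}$; this is the triangulated case of Lemma 2 and the Theorem in Matúš (1994). Its entropy is

$$\sum_j\sum_{x\in X_{B_j}}R_j(x)\log\big(R_j^{S_j}(x_{S_j})/R_j(x)\big).$$

Take the numbers $R_j(x)$ as variables, subject to the linear equations of normalization and agreement. Add a variable $\theta_j(x)$ for each summand, and require $(\theta_j(x),R_j(x),R_j^{S_j}(x_{S_j}))$ to lie in the closure of the convex set

$$\{(\theta,y,y');\ y,y'>0,\ \theta\le y\log(y'/y)\}.$$

There are at most $n\tau$ such constraints. Every set of $\mathcal A$ lies in some $B_j$, which defines $\pi$ by marginalization. The objective is $\sum\theta_j(x)$. ∎

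**Proof of Fact B.** We use the theorem of Seymour et al. (1993): if every triangularization of a graph has a clique with $k$ vertices, then the graph has a bramble all of whose covering sets have at least $k$ vertices.

Put $w_i=\max\{1,\lceil\log_2|X_i|\rceil\}$, so that $|X_i|\le2^{w_i}\le2|X_i|$. Form a graph $\hat G$ by replacing each vertex $i$ with a clique $T_i$ of $w_i$ vertices. Join $T_i$ and $T_j$ completely when $i$ and $j$ are adjacent. Take a triangularization of $\hat G$ with the least clique number $k$.

Triangulated graphs are exactly the intersection graphs of subtrees of a tree (Gavril (1974)). Represent our triangularization in this way, and assign to $i\in N$ the intersection of the subtrees representing $T_i$. By the Helly property, these intersections are nonempty subtrees, and they meet for adjacent vertices of $G$. They define a triangularization of $G$ in which every clique $B$ has $\sum_{i\in B}w_i\le k$. Hence $\tau\le2^k$.

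Project the bramble of $\hat G$ to $G$. If $B$ covers the projected bramble, then $\bigcup_{i\in B}T_i$ covers the original one. So $\sum_{i\in B}w_i\ge k$, and $2^n|X_B|\ge2^k\ge\tau$. ∎

**Proof of Fact C.** The power sums of the eigenvalues are polynomials in $v$, and the eigenvalues are locally bounded. The exponential series therefore shows that $\Phi$ is entire.

We use the theorem of Helton et al. (2007) in the form given by Lewis et al. (2005). It says that for real $v,v'$ there are real symmetric $r\times r$ matrices $A,A'$ with

$$p(t\mathbf e+yv+y'v')=p(\mathbf e)\det(tI+yA+y'A').$$

Thus $\Phi(v+\zeta v')=\operatorname{Tr}\exp(-A-\zeta A')$ for complex $\zeta$. This is convex in real $\zeta$. If $v'\in K$, then $A'$ is positive semidefinite and the function is nonincreasing. Monotonicity gives the first inequality.

In a unitary basis that makes $A+\mathrm iA'$ triangular, the real parts of its eigenvalues are the diagonal entries $A_{jj}$ of $A$. By Jensen's inequality,

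$$|\Phi(v+\mathrm iv')|\le\sum_j\exp(-A_{jj})\le\operatorname{Tr}\exp(-A)=\Phi(v).$$

For $M>\|w\|$, the function $\zeta\mapsto\Phi(v+\mathrm iv'+\zeta w)$ is consequently bounded by $3\Phi(v)$ on the circle $|\zeta|=1/M$. Cauchy's estimate gives the last inequality. ∎

**Proof of Fact D.** The Taylor polynomial $P$ of degree $j$ satisfies $|\varphi-P|\le M2^{-j}$ on the disc of radius $\frac12$. So $|P|\le\delta+M2^{-j}$ on $[0,\frac12]$. The map $t\mapsto1-4t$ takes this interval to $[-1,1]$, and takes $-1/(8j^2)$ to $1+1/(2j^2)\le\cosh(1/j)$. By the extremal property of Chebyshev polynomials,

$$|P(-1/(8j^2))|\le\cosh(1)\,(\delta+M2^{-j}).$$

It remains to note that $\cosh(1)<2$. ∎

**Proof of Fact E.** Take a vector space over the two-element field with more than $m^{2\rho-1}$ and at most $m^{2\rho}$ elements. Choose $m$ linear forms on it successively, none of them a sum of fewer than $2\rho$ earlier ones. Let $\Omega$ be the image of the space under these forms. Any $2\rho$ coordinates of a uniform point of $\Omega$ are then independent and uniform.

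Since $\rho$ is even, $|\langle a,a_u\rangle|^\rho$ is a polynomial of degree at most $2\rho$ in $u$. It therefore has the same average over $\Omega$ as over $\{0,1\}^m$. On the cube, Bonami's (1970) inequality gives $\|f\|_\rho\le(\rho-1)\|f\|_2$ for every polynomial $f$ of degree two. For $f(u)=\langle a,a_u\rangle$ we have $\|f\|_2=|a|\binom m2^{-1/2}\le2|a|/m$. ∎
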